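\documentclass[amsmath,amssymb,pre]{revtex4}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rth}{r_{\rm th}}

\begin{document}

\title{What the supersymmetric sum over stationary points computes when saddles dominate: the pure spherical $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Supersymmetric calculations of the complexity give each stationary point a Boltzmann weight with parameter $r$, multiplied by the sign of its Hessian determinant. They are trusted for $r$ above a threshold, where minima dominate. We study the value of the signed sum in a typical sample below the threshold, in the pure spherical $p$-spin model. For every $p\ge3$ we prove that, in an interval of $r$ below the threshold, the sum is positive and concentrates on the static formula with one step of replica symmetry breaking. It lies on the branch usually discarded as unphysical. For all sufficiently large $p$ we find the exponential rate at every $r>0$. The static formula then holds down to a value $r_c\sim0.68\,p^{-1/4}$. Below $r_c$ the sum is asymptotically a centered Gaussian variable, exponentially larger than both its mean and the value that independent signs would give.
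\end{abstract}

\maketitle

\section{Introduction}

The complexity of a mean-field glass is usually extracted from a generating function. One sums a weight $e^{-rF}$ over the stationary points of an energy or free energy $F$, and takes a Legendre transform in $r$. The integral representation of this sum contains the modulus of the Hessian determinant. If the modulus is removed, the action acquires a Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry \cite{kurchan,cgg}. Annibale, Cavagna, Giardina, Parisi and Trevigne \cite{source} used it to identify the quenched generating function of the Thouless-Anderson-Palmer (TAP) states with the static free energy, $r$ being the last point of replica symmetry breaking (RSB).

The object computed in this way is a signed sum $\rho$. The authors of \cite{source} rely on it only where minima prevail, and warn that they cannot predict its behaviour elsewhere. But $\rho$ is defined for every $r$. {\it What is its value in a single large sample when saddles dominate?} It is not even clear that it is positive, as the quenched average of $\log\rho$ requires.

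The Sherrington-Kirkpatrick (SK) model studied in \cite{source} is a poor test of this question. The bulk of its TAP Hessian is nonnegative, and the relevant saddles have index one \cite{abm,pr}. We turn to the pure spherical $p$-spin model \cite{cs}, for which the $r$-dependent supersymmetry was introduced \cite{cgg}. There, saddles of extensive index dominate as soon as $r$ falls below a threshold $\rth$. We make no claim about the SK model.

With the modulus, this model is well understood. The mean number of stationary points is known \cite{cgp,abc}, and it is typical at low energies \cite{subag} and, for $p\ge32$, at all energies \cite{sz}. Without the modulus, $\rho$ is a Laplace transform of the Euler characteristic of the sublevel sets. The mean of this characteristic follows from \cite{at}, and its oscillations above the threshold energy were described in \cite{aba}. Kent-Dobias \cite{kd} studied the mean and mean square for level sets by saddle point methods. In fixed dimension and large volume, Euler integrals obey a central limit theorem \cite{na}. For Ising models, Boursier \cite{boursier} has related the supersymmetric formula to large deviations of the extremal TAP free energy. We know of no determination of the typical signed sum in high dimension when its terms cancel.

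We find that the cancellation can be exponentially accurate in almost every sample, and that what remains is precisely the 1RSB formula. This happens just below $\rth$ for every $p\ge3$. For large $p$ it persists down to a much smaller value $r_c$, where the sum turns into Gaussian noise. Together with the frozen phase at large $r$ this gives three phases, reminiscent of the random energy model at complex temperature \cite{derrida}.

Section II states the results. In Section III we compute the correlations of the signed stationary points for up to four replicas. In Section IV we use them to prove the theorems. Section V contains our conclusions.

\section{Same weight, two sums}

Let $p\ge3$ and $H(x)=\langle J,x^{\otimes p}\rangle$, where $x$ lies on the unit sphere $\mathbb S\subset\mathbb R^N$ and $J$ has independent standard Gaussian entries. The Hamiltonian is $-\sqrt N H$, and we call $E=H/\sqrt N$ the depth. We normalize the spherical gradient and Hessian as
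\[
G=\nabla H/\sqrt p,\qquad A=-\nabla^2H/\sqrt p=\sqrt p\,H\,{\rm I}-M .
\]
At a fixed point $H$, $G$ and $M$ are independent, $G$ is standard, and $M$ is a GOE matrix with off-diagonal variance $p-1$. For $r>0$ put $s=r\sqrt N$ and
\begin{equation}
\rho=\sum_{x:\,G(x)=0}\sgn\det A(x)\;e^{sH(x)} .
\end{equation}
At fixed self-overlap $q_1$, the TAP free energy of this model is $q_1^{p/2}$ times the Hamiltonian plus a constant. Its signed sum is therefore proportional to $\rho$, with $r$ replaced by $\beta rq_1^{p/2}$.

The complexity at depth $E$ is \cite{abc}
\[
\Sigma(E)=\tfrac12+\tfrac12\log(p-1)-\tfrac12E^2+\Omega\big(E\sqrt{p/(p-1)}\big),
\]
where $\Omega(x)$ is the average of $\log|x-\lambda|$ over the semicircle law on $[-2,2]$. It is strongly concave, positive at $E_\infty=2\sqrt{(p-1)/p}$, and zero at the ground state depth $E_0>E_\infty$. The mean of the sum {\it without} signs has exponent
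\[
\Phi_{\rm mod}(r)=\max_E\,[rE+\Sigma(E)] .
\]
Set
\[
\rth=-\Sigma'(E_\infty)=\frac{p-2}{\sqrt{p(p-1)}}<1,\qquad r_s=-\Sigma'(E_0).
\]
For $r<\rth$ the maximum is attained at a depth $E<E_\infty$, where the index is extensive, and $\Phi_{\rm mod}=\frac12\log(p-1)+\frac{p-1}{p-2}r^2$.

The prescription of \cite{source} gives instead $-r$ times the zero-temperature 1RSB free energy at breaking parameter $r$, namely
\begin{equation}
\Phi(r)=\frac{r^2}2+\frac12\min_{0<z<1}\Big[\frac{pr^2z}{1-z}-\log z\Big].
\label{Phi}
\end{equation}
If the minimizer is $z=\omega^{-2}$, then
\begin{equation}
\sqrt p\,r=\omega-\omega^{-1},\qquad
\sqrt p\,\Phi'(r)=\omega+(p-1)\omega^{-1}\ge\sqrt p\,E_\infty .
\label{slope}
\end{equation}
For $\omega\ge\sqrt{p-1}$, that is for $r\ge\rth$, these equations also parametrize $\Sigma'(E)=-r$ with $E=\Phi'(r)$. The values agree at $\rth$, so $\Phi=\Phi_{\rm mod}$ for $r\ge\rth$.

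In that range the signs are harmless. Beyond depth $E_\infty$ saddles form an exponentially small fraction of the mean count \cite{abc}, and the count concentrates up to $E_0$ \cite{subag}. Hence $N^{-1}\log\rho$ tends in probability to $\Phi(r)$ for $\rth<r\le r_s$, and to $rE_0$ for $r\ge r_s$.

For $r<\rth$, equation (\ref{slope}) gives
\[
\Phi(r)<rE_\infty+\Sigma(E_\infty)<\Phi_{\rm mod}(r).
\]
This is the unphysical branch. On it, $e^{N\Phi}$ is exponentially smaller even than the total weight of the minima.

\begin{theorem}
For every $p\ge3$ and $r>0$, $\E\rho=N^{O(1)}e^{N\Phi(r)}$. Moreover, there is $\eta_p>0$ such that $\rho/\E\rho\to1$ in probability as $N\to\infty$, for $\rth-\eta_p<r\le\rth$.
\end{theorem}

To describe the end of this regime we need the following functions of an overlap $q$ and a correlation $c\in[0,1]$:
\begin{equation}
k=cq^p,\quad l=cq^{p-2},\quad u=pl(1-q^2),\quad
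a_\pm=\frac{k(1\mp l)}{1\mp l\pm u},\quad
R=\frac{1-q^2}{1-q^{2p-2}},\quad t=\frac p2(1-q^2).
\label{defs}
\end{equation}
For large $p$ define
\begin{gather}
S_c(q)=\frac12\log R+\log(pa_--1)+r^2(1+a_+)\Big[1+\frac{p(1+a_+)}{p(a_--a_+)-2}\Big],
\label{Sc}\\
\Xi(r)=\tfrac12\max\{S_1(q):\ q>0,\ \tfrac12\le t\le1\},
\nonumber
\end{gather}
and let
\[
F(t)=\frac{\sqrt{2t\coth(t/2)}}{e^t+1-2t},\qquad F_*=\max_{t>0}F(t)\approx1.27 .
\]

\begin{theorem}
There is $p_0$ such that for every $p\ge p_0$ the equation $\Phi=\Xi$ has a smallest positive solution $r_c<\rth$, and the following hold as $N\to\infty$.

(a) For $r_c<r\le\rth$, $\rho/\E\rho\to1$ in $L^2$.

(b) For $0<r\le r_c$, $\Var\rho=N^{O(1)}e^{2N\Xi(r)}$, and $(\rho-\E\rho)/\sqrt{\Var\rho}$ converges in law to a standard Gaussian. For $0<r<r_c$ one has $\Xi(r)>\Phi(r)$, so that $\mathbb P(\rho<0)\to1/2$.

Consequently, in probability,
\[
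\frac1N\log|\rho|\longrightarrow
\begin{cases}
\Xi(r),&0<r\le r_c,\\
\Phi(r),&r_c\le r\le r_s,\\
rE_0,&r\ge r_s.
\end{cases}
\]
As $p\to\infty$, $p^{1/4}r_c\to\sqrt{F_*/e}$, and $\Xi(r)=\frac14\log p+\frac12\log F_*+o(1)$ uniformly in $0<r\le r_c$.
\end{theorem}

Independent signs would give the exponent $\frac12\Phi_{\rm mod}(2r)=\frac14\log p+o(1)$ in the range $r\le r_c$. The true exponent exceeds this by $\frac12\log F_*+o(1)$, with $\frac12\log F_*\approx0.12$.

From now on $0<r\le1$. The letter $C$ denotes absolute constants. We write $X\lesssim Y$ if $X\le C(p,r)N^CY$ for large $N$. {\it The power of $N$ hidden in this symbol never depends on $p$.}

\section{The calculation with several replicas}

\subsection{Using the supersymmetry}

We need one consequence of the supersymmetric structure: when the couplings are varied, only the Boltzmann weight has to be differentiated. Put
\[
Y_j=\sum_{x:\,G(x)=0}\sgn\det A(x)\,e^{sH(x)}\,x^{\otimes j}.
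\]
We claim that $\rho$ belongs to the Gaussian Sobolev space $W^{1,2}$, with
\begin{equation}
\nabla_J\rho=sY_p,\qquad \E\rho^2+\E|Y_p|^2\le e^{O(N)} .
\label{ward}
\end{equation}

The function $H$ is Morse unless $J$ lies in a closed semialgebraic null set. Outside that set there are at most $2p^N$ stationary points, by B\'ezout's theorem. They move smoothly with $J$, and stationarity gives the formula for the gradient. The moment bound follows from $\E e^{2s\max H}\le e^{O(N)}$.

By Morse theory,
\[
\rho=s\int e^{sh}\,\chi(\{H\ge h\})\,dh .
\]
For an arbitrary $J$, almost every $h$ is a regular value, and at a regular value $\chi$ is locally constant in $J$. By dominated convergence, $\rho$ extends continuously to all $J$. Almost every coordinate line meets the exceptional set in finitely many points, so $\rho$ is locally absolutely continuous on it. This proves the claim.

Let $P_\tau f(J)=\E'f(\tau J+\sqrt{1-\tau^2}J')$ be the Ornstein-Uhlenbeck operator. Let $\nu_j$ be the squared norm of the $j$-th Hermite component of $\rho$. For two copies $H_1,H_2$ with correlation $c$,
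\begin{equation}
{\cal C}(c):=\E\rho(H_1)\rho(H_2)=\sum_jc^j\nu_j,\qquad
{\cal C}'(c)=s^2\,\E\langle Y_p(H_1),Y_p(H_2)\rangle\le e^{O(N)} .
\label{chaos}
\end{equation}

\subsection{The calculation}

Take $n\le4$ copies $H_a$ with $\E H_a(x)H_b(y)=c_{ab}(x\cdot y)^p$. Here $c$ is a positive definite correlation matrix with nonnegative entries. By the Kac-Rice formula \cite{at}, the signed and weighted $n$-tuples of stationary points have density
\[
K(x_1,\dots,x_n)=|\mathbb S|^n\,{\sf p}(0)\;
\E\Big[\prod_ae^{sH_a}\det A_a\,\Big|\,G_1=\dots=G_n=0\Big]
\]
with respect to the uniform probability $dx$ on $\mathbb S^n$. The $a$-th field is evaluated at $x_a$, and ${\sf p}$ is the joint density of the gradients. For $n=2$ and $x_1\ne\pm x_2$ the formula also holds with $c_{12}=1$.

We may assume the $x_a$ linearly independent. Let $V$ be their span, $d=N-n$, and $q_{ab}=x_a\cdot x_b$. We call directions in $V$ longitudinal and directions in $V^\perp$ transverse. The components of $(H_a,G_a,M_a)$ with zero, one and two transverse indices form three independent families, since they involve disjoint entries of $J$. For transverse indices,
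\begin{gather*}
\E G_{a,i}G_{b,j}=\Gamma_{ab}\delta_{ij},\qquad
\E M_{a,ij}M_{b,i'j'}=\kappa_{ab}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}),\\
\Gamma_{ab}=c_{ab}q_{ab}^{p-1},\qquad \kappa_{ab}=(p-1)c_{ab}q_{ab}^{p-2}.
\end{gather*}
Let $L$ be the covariance of the $n(n-1)$ longitudinal gradient components. Let $D$ be the covariance of $(H_a)$ given the gradients.

We write each determinant as a Grassmann integral and take the conditional Gaussian average, as is usual for products of characteristic polynomials \cite{bh}. The transverse Grassmann variables enter only through $T_{ab}=\bar\psi_a\cdot\psi_b$, $U_{ab}=\psi_a\cdot\psi_b$ and $\bar U_{ab}=\bar\psi_a\cdot\bar\psi_b$. The part of the exponent that is free of longitudinal Grassmann variables is
\begin{equation}
\frac12\sum_{ab}D_{ab}(s+\sqrt p\,T_{aa})(s+\sqrt p\,T_{bb})
-\frac12\sum_{ab}\kappa_{ab}(T_{ab}T_{ba}+\bar U_{ab}U_{ab}).
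\label{action}
\end{equation}
There are at most $24$ longitudinal variables. Integrating them out leaves a polynomial $\Pi(s,T,U,\bar U)$ of degree at most $12$. Its coefficients are fixed polynomials in conditional covariances of entries of $(H_a,A_a)$, so they are bounded in terms of $p$ alone.

Up to the factor $e^{s^2\sum D_{ab}/2}$, the exponential of (\ref{action}) is the average of the exponential of
\[
\sum_aw_aT_{aa}+\sum_{a<b}\sqrt{\kappa_{ab}}\,
\big(\zeta_{ab}T_{ab}-\bar\zeta_{ab}T_{ba}+\zeta'_{ab}\bar U_{ab}-\bar\zeta'_{ab}U_{ab}\big).
\]
Here the $\zeta,\zeta'$ are independent standard complex Gaussians. The independent Gaussian vector $(w_a)$ has means $\sqrt p\,s\sum_bD_{ab}$ and covariance $pD-(p-1){\rm I}$. A negative eigenvalue is realized by an imaginary Gaussian. The coefficients of this bilinear form make up an antisymmetric $2n\times2n$ matrix $W$, and each transverse direction contributes $\Pf W$. Thus
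\begin{equation}
K={\cal A}_N^n\,(\det L)^{-1/2}(\det\Gamma)^{-d/2}\,e^{s^2\sum D_{ab}/2}\;
\E\big[\Pi(s,\partial_W)(\Pf W)^d\big],
\label{K}
\end{equation}
where ${\cal A}_N=|\mathbb S|(2\pi)^{-(N-1)/2}=N^{O(1)}(e/N)^{N/2}$.

For $n=1$ this reads $\E\rho={\cal A}_Ne^{s^2/2}\E(\sqrt p\,s+Z)^{N-1}$, with $Z$ standard. Laplace's method gives
\begin{equation}
e^{N\Phi}\lesssim\E\rho\lesssim e^{N\Phi},
\label{mean}
\end{equation}
which is the first assertion of Theorem 1.

In general $W=\sqrt N\,{\sf w}(Z/\sqrt N)$, where $Z$ is a standard real vector of bounded dimension and ${\sf w}$ is affine with coefficients at most $C\sqrt p$. We call a number $\Lambda\ge0$ a {\it majorant} if
\begin{equation}
\big|e^{n/2+r^2\sum D_{ab}/2}\,\Pf{\sf w}(y)\big|\,e^{-|y|^2/2}\le e^\Lambda\qquad\text{for all real }y .
\label{maj}
\end{equation}
Every majorant gives a bound
\begin{equation}
|K|\lesssim\bar K:=(\det L)^{-1/2}(\det\Gamma)^{-d/2}e^{N\Lambda}.
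\label{Kbar}
\end{equation}
To see this, apply (\ref{maj}) to $N-C$ of the Pfaffian factors in (\ref{K}). What is left grows polynomially in $y$ and is integrated against the unused Gaussian weight.

For $n=1$ we take $\Lambda=\Phi$. For $n\ge3$ the crude choice $\Lambda=\frac n2\log p+C$ will be enough.

\subsection{A special case: two replicas}

Write $c=c_{12}$, $q=q_{12}=\cos\varphi$ and $\kappa=\kappa_{12}$. For any pair of variables put $X_\pm=(X_1\pm X_2)/\sqrt2$. We orient each longitudinal direction towards the other point, and denote $\varphi$-derivatives by dots.

The covariances along the geodesic are derivatives of $k=c\cos^p\varphi$. The longitudinal components $G_\pm$ have variances $1\pm\ddot k/p=1\mp l\pm u$, and ${\rm Cov}(H_\pm,G_\pm)=\mp\dot k/\sqrt p$. The $+$ and $-$ variables are independent. In the notation (\ref{defs}), the eigenvalues of $D$ and the variances of $w_\pm$ are therefore
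\[
D_\pm=1\pm k-\frac{\dot k^2}{p\pm\ddot k}=1\pm a_\pm,\qquad v_\pm=1\pm pa_\pm .
\]
The means of $w_\pm$ are $h_+=\sqrt{2p}\,sD_+$ and $h_-=0$, and
\[
\Pf W=\tfrac12(w_+^2-w_-^2)+\kappa(|\zeta|^2+|\zeta'|^2).
\]
Bound each term by its modulus and use $\log X\le zX-1-\log z$. Maximizing the resulting quadratic function of $y$ shows that
\begin{equation}
\Lambda(z)=r^2D_++\frac{pr^2D_+^2z}{1-z\max(v_+,0)}-\log z
\label{Lz}
\end{equation}
is a majorant whenever $z>0$, $z\max(|v_+|,|v_-|,|\kappa|)\le1$ and $zv_+<1$. It is nonnegative because $\max|v_\pm|\ge1$.

We also need $K$ exactly. Let $\alpha_a$ be the longitudinal entry of $A_a$, $\mu_a$ its mixed column and $A_a^\perp$ its transverse block. Then
\begin{equation}
\det A_a=\alpha_a\det A^\perp_a-\mu_a\cdot\adj(A_a^\perp)\mu_a .
\label{schur}
\end{equation}
Given the gradients, define
\begin{equation}
\gamma_\pm={\rm Cov}(\alpha_\pm,\sqrt p\,H_\pm)=p\mp\ddot k+\frac{\dot k\,\dddot k}{p\pm\ddot k},\qquad
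\sigma=\Var\mu_{a,i}=p-1-\frac{\dot\Gamma_{12}^2}{1-\Gamma_{12}^2},
\label{gamma}
\end{equation}
and let $\gamma_0={\rm Cov}(\alpha_1,\alpha_2)$ and $\sigma'={\rm Cov}(\mu_{1,i},\mu_{2,i})$.

Let ${\cal D}$ be the average of $\det A_1^\perp\det A_2^\perp$ over the transverse blocks of $M_1,M_2$. Let $\partial_a$ be the derivative with respect to $\sqrt p\,H_a$. We have $\partial_a\det A_a^\perp=\tr\adj A_a^\perp$ and $\partial_\kappa{\cal D}=2\E\tr(\adj A_1^\perp\adj A_2^\perp)$. Averaging the product of the two expressions (\ref{schur}) over the mixed columns and transverse blocks therefore gives
\[
\big[(\alpha_1-\sigma\partial_1)(\alpha_2-\sigma\partial_2)+\sigma'^2\partial_\kappa\big]{\cal D}.
\]
Under the tilt $e^{s(H_1+H_2)}$, Gaussian integration by parts replaces $\alpha_+$ by $\gamma_+(\sqrt{2/p}\,s+\partial_+)$ and $\alpha_-$ by $\gamma_-\partial_-$, and adds the term $\gamma_0$. The derivatives now act on the means $h_\pm$ in $\E(\Pf W)^d=d!\,[z^d]\,{\cal G}(z)$. Here $[z^d]$ extracts a Taylor coefficient, and
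\[
{\cal G}(z)=\E e^{z\Pf W}=
\frac{\exp\Big[\dfrac{zh_+^2}{2(1-v_+z)}-\dfrac{zh_-^2}{2(1+v_-z)}\Big]}
{(1-v_+z)^{1/2}(1+v_-z)^{1/2}(1-\kappa z)^2}.
\]
We obtain
\begin{gather}
K={\cal A}_N^2(\det L)^{-1/2}(1-c^2q^{2p-2})^{-d/2}\,e^{s^2D_+}\,d!\,[z^d]\,{\cal G}(z){\cal P}(z),
\label{K2}\\
{\cal P}(z)=s^2g(z)^2+\frac{(\gamma_--\sigma)^2z}{2(1+v_-z)}+\frac{(\gamma_+-\sigma)^2z}{2(1-v_+z)}
+\frac{2\sigma'^2z}{1-\kappa z}+\gamma_0,\nonumber\\
g(z)=\frac{\gamma_+}{\sqrt p}+\frac{(\gamma_+-\sigma)\sqrt p\,D_+z}{1-v_+z}.\nonumber
\end{gather}
At $c=0$ one finds ${\cal GP}={\cal G}'$, and hence $K=(\E\rho)^2$, as it must be.

\subsection{Distant replicas and clusters}

In this subsection $p$ is large and $\delta=p^{-9/10}$. Split the replicas into blocks $B$. Let $\pi_B$ be the projection on the span of the points of $B$, and put $\theta=\max_{B\ne B'}\|\pi_B\pi_{B'}\|$. Write $K_B$ and $\bar K_B$ for the quantities of the block $B$ alone. We claim that, if $\theta^2\le1-\delta$, then
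\begin{equation}
|K|\lesssim e^{N\theta^2/100}\prod_B\bar K_B,\qquad
\Big|K-\prod_BK_B\Big|\lesssim\theta^{p-4}e^{N\theta^2/100}\prod_B\bar K_B ,
\label{decouple}
\end{equation}
uniformly in $c$ and in the points.

The variables $(H_a,G_a,M_a)_{a\in B}$ are pairings of the couplings with tensors having at most two factors outside the range of $\pi_B$. The projection on such tensors is a sum of at most $p^2$ tensor products of $\pi_B$ and ${\rm I}-\pi_B$. Hence any two linear combinations of these variables, taken in different blocks, have correlation at most $\epsilon=p^4\theta^{p-4}$. For large $p$, the condition $\theta^2\le1-\delta$ gives $\sqrt\epsilon\le p^{-10}\theta^2$.

Put $\epsilon'=\max(2\epsilon,N^{-2})$. Multiply the $c_{ab}$ between different blocks by a complex number $\lambda$ with $|\lambda|\le\epsilon'/\epsilon$. If the gradients are orthonormalized inside each block, their covariance is ${\rm I}+O(\epsilon')$ in operator norm. The right side of (\ref{K}) is therefore a holomorphic function $K(\lambda)$, with $K(0)=\prod K_B$. Compared with $\lambda=0$:
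\begin{itemize}
\item the density of the gradients changes by a factor $e^{O(N\epsilon')}$;
\item $D$ changes by $O(\epsilon')$, and the coefficients of $\Pi$ remain bounded;
\item the means and covariances of the entries of ${\sf w}(Z)$ change by $O(p\epsilon')$.
\end{itemize}
A complex symmetric matrix $X$ can be written as $X=X_0X_0^{\sf T}$ with $\|X_0\|^2=\|X\|$. So the last change is realized by adding to ${\sf w}(y)$ an affine function of new variables, with coefficients $O(\sqrt{p\epsilon'})$. At $\lambda=0$ the Pfaffian factorizes over the blocks. Since each $\Lambda_B\ge0$, condition (\ref{maj}) now holds with $\Lambda=\sum_B\Lambda_B+Cp^2\sqrt{\epsilon'}$.

We have $Np^2\sqrt{\epsilon'}\le p^2+2Np^{-8}\theta^2$. Thus the first bound in (\ref{decouple}) holds for $K(\lambda)$ on the whole disk. The Schwarz lemma gives $|K(1)-K(0)|\le2N^2\epsilon\sup|K(\lambda)|$, which is the second bound.

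Under $dx$, given the Gram matrices of the blocks, their spans are independent and uniformly distributed. Thus $\mathbb P(\theta>h)\le Ce^{-Nh^2/8}$, and conditionally on these Gram matrices
\begin{equation}
\E\big[\theta^je^{N\theta^2/100}\big]\le C(j)\,N^{-j/2}.
\label{angles}
\end{equation}

Every configuration has a partition to which (\ref{decouple}) applies. Start from singletons and, following a fixed rule, merge two blocks whenever $\|\pi_B\pi_{B'}\|^2>1-\delta$. We call a block that can be formed in this way a {\it cluster}. Let $Q_B=(q_{ab})_{a,b\in B}$ and $R_B=\det Q_B/\det(q_{ab}^{p-1})_{a,b\in B}$. Every cluster satisfies
\begin{equation}
R_B\le(2\delta)^{|B|-1}.
\label{RB}
\end{equation}
Indeed, the Gram determinant of a union is the product of the two Gram determinants and of $\prod_i(1-\theta_i^2)$. Here $\theta_1\ge\theta_2$ are the principal cosines between the spans; there are at most two, since $n\le4$. The principal cosines for the vectors $x_a^{\otimes(p-1)}$ are bounded by the largest singular values of $(\pi_B\pi_{B'})^{\otimes(p-1)}$. These are $\theta_1^{p-1}$ and $\theta_1^{p-2}\theta_2\le\theta_2$. At each merger, therefore,
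\[
\frac{R_{B\cup B'}}{R_BR_{B'}}\le\frac{1-\theta_1^2}{1-\theta_1^{2p-2}}\le2\delta .
\]

The density of $Q_B$ is at most $CN^C(\det Q_B)^{(N-|B|-1)/2}$, and $(\det Q_B)^{-1/2}$ is integrable. Oppenheim's inequality gives $\det\Gamma\ge\det(q_{ab}^{p-1})$. If $c\succeq N^{-C}{\rm I}$, then also $L\succeq N^{-C}{\rm I}$. For such $c$ and $|B|=3,4$, the crude majorant and (\ref{RB}) yield
\begin{equation}
\int_{B\text{ a cluster}}\bar K_B\,dx\lesssim
\big[Cp^{|B|/2}\delta^{(|B|-1)/2}\big]^N\le\big[Cp^{|B|/5}\big]^N .
\label{big}
\end{equation}

\section{Connections with the static free energy}

\subsection{Across the threshold: any $p\ge3$}

We complete the proof of Theorem 1. Here $c=1$. Put
\[
\Delta(q,E_1,E_2)=\frac12\log R+\frac{(E_1+E_2)^2}4\Big(1-\frac1{D_+}\Big)
+\frac{(E_1-E_2)^2}4\Big(1-\frac1{D_-}\Big).
\]
We use two results of Subag \cite{subag}. The first is his Theorem 5. Consider pairs of stationary points with both depths in an open interval, and overlap in a finite union of open subintervals of $(-1,1)$. Their mean number has exponent at most the supremum of $\Sigma(E_1)+\Sigma(E_2)+\Delta$ over that range. The second is his Lemma 7. For $|E|\le E_0$, the function $\Delta(q,E,E)$ extends continuously to $[-1,1]$ and is negative for $q\ne0$.

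Fix an open interval $I\ni E_\infty$ whose closure lies in $(0,E_0)$, and let $\bar E=\sup I$. Let $\rho_I$ be the part of $\rho$ with depth in $I$. At $r=\rth$ the function $rE+\Sigma(E)$ attains its maximum $\Phi$ only at $E_\infty$. The following four unsigned mean weights are then negligible on the exponential scale.

(i) Points with depth outside $I$ have exponent less than $\Phi$.

(ii) Pairs with $x_2=\pm x_1$ and depths in $I$ have exponent at most $2\Phi-\inf_I\Sigma$.

(iii) For any $q_0>0$, pairs with $q_0<|q|<1$ and depths in $I$ have exponent less than $2\Phi$. Indeed, $D_-\le1\le D_+$ for $q\ge0$, and $q\to-q$ either preserves or exchanges $D_\pm$. Hence $\Delta(q,E_1,E_2)\le\Delta(|q|,\bar E,\bar E)$ on $I\times I$, and Subag's results apply.

(iv) For small $q_0$, pairs with $|q|\le q_0$ and at least one depth outside $I$ have exponent less than $2\Phi$. To check this, let $\lambda_i$ be the rescaled eigenvalues of a transverse GOE block. For fixed $\varepsilon>0$, the sum $\sum_i\log\max(|x-\lambda_i|,\varepsilon)$ has sub-Gaussian fluctuations of order one, and its mean is given by the semicircle law, uniformly in $x$. This controls both terms of (\ref{schur}). By Cauchy-Schwarz, the intensity of pairs is at most $e^{N[\Sigma(E_1)+\Sigma(E_2)+\Delta]+o(N)}$ times a fixed polynomial in the depths. Finally $\Delta\le C(p)\,q_0^p(E_1^2+E_2^2)$, and $\Sigma$ is strongly concave.

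It remains to evaluate the signed density for $|q|\le q_0$, without restriction on the depths. At $q=0$ the saddle point for the coefficient in (\ref{K2}) is the minimizer in (\ref{Phi}). For $r$ near $\rth$ it is close to $1/(p-1)$, while all singularities have modulus at least one. The saddle thus remains inside the disk of analyticity for small $q_0$. The exponent of ${\cal G}$ has positive Taylor coefficients, so this saddle dominates the Cauchy circle through it. Moreover $a_+=O(|q|^p)$, and $g=\sqrt p/(1-z)\ne0$ at $q=0$. Comparing with $c=0$, we get
\[
K(q)=(\E\rho)^2\,e^{NO(|q|^3)}\,[1+O(|q|)+o(1)],
\]
uniformly for $|q|\le q_0$ and $r$ near $\rth$. The overlap has density proportional to $(1-q^2)^{(N-3)/2}$. For small $q_0$ it follows that $\int_{|q|\le q_0}K\,dx\sim(\E\rho)^2$.

Fix such a $q_0$. The bounds in (i)--(iv) are continuous in $r$, so they remain strict in a neighbourhood of $\rth$. There $\E|\rho-\rho_I|=o(\E\rho)$ and $\E\rho_I^2\sim(\E\rho)^2$. Chebyshev's inequality proves Theorem 1.

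\subsection{Large $p$: where the static formula ends}

From now on $p$ is large. We first locate the maximum of $F$. We have $F(0^+)=1$ and
\[
\frac{2F'}F=\Big(\frac1t-\frac1{\sinh t}\Big)-\frac{2(e^t-2)}{e^t+1-2t}.
\]
This is positive for $t\le\log2$. For $t\ge1$ the first term is below $2/3$ and the fraction being subtracted is above $2/3$. On $[\log2,1]$ the first term has derivative at most $(\cosh t-1)/t^2<1$, while the fraction has derivative
\[
\frac{2[e^t(5-2t)-4]}{(e^t+1-2t)^2}>\frac43 .
\]
So $F$ has a unique maximum $t_*\in(\log2,1)$, with $F''(t_*)<0$ and $F_*>1$.

Now consider a cluster of two replicas. Then $q^2>1-\delta$, that is $t<p^{1/10}/2$. In this subsection $k,l,u,a_\pm$ are evaluated at $|q|$. Since $\max_qu\to2/e$ at $c=1$, we have $u\le4/5$, and hence
\[
0\le a_+\le k\le a_-\le5e^{-t},\qquad |v_\pm|,\,|\kappa|\le1+pa_-,\qquad pR\le2(1+t).
\]
Also $\det L\ge(1-c+\sin^2\varphi)/C$. The angle has density at most $C\sqrt N\sin^{N-2}\varphi$. Thus, for $c<1$ and any set $O$ of such overlaps,
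\begin{equation}
\int_{q\in O}\bar K\,dx\lesssim\log\frac e{1-c}\;\sup_Oe^{NS},\qquad S=\frac12\log R+\Lambda(z).
\label{pairint}
\end{equation}
We are free to choose $z$ in (\ref{Lz}) as a function of $q$ and $c$.

First take $1/z=2(1+pa_-)+pr^2$. Then
\[
e^S\le C\sqrt{(1+t)/p}\;(1+pr^2+pe^{-t})\le Cp^{-2/5}(1+pr^2)+C\sqrt p .
\]
By (\ref{Phi}) and (\ref{slope}), $e^{2\Phi}\ge\omega^2\ge1+pr^2$. So there is an absolute constant $C_0\ge F_*$ such that $S\le2\Phi-1$ for $C_0p^{-1/4}\le r\le1$.

For $r\le C_0p^{-1/4}$ take instead $1/z=pa_-+p^{3/4}$. The terms of (\ref{Lz}) that contain $r$ tend to zero as $p\to\infty$. Uniformly in $q$, $c$ and $r$,
\[
p^{-1/2}e^S=\sqrt{pR}\;a_-+o(1)=F(t,c)+o(1),\qquad
F(t,c)=\sqrt{\frac{2t}{1-e^{-2t}}}\;\frac{ce^{-t}}{1-2tc/(e^t+c)} .
\]
Here $F(t,1)=F(t)$ and $\partial_cF>0$. Outside a small fixed neighbourhood ${\cal U}$ of $(t_*,1)$, therefore, $p^{-1/2}e^S$ stays below $F_*$ by a fixed amount.

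Inside ${\cal U}$ we take $1/z=pa_--1$. This is allowed, because the limits of $a_+$ and $k$ are strictly smaller than that of $a_-$. For $q>0$ it gives exactly $S=S_c(q)$, as defined in (\ref{Sc}). The function $S_c-\frac12\log p$ converges to $\log F(t,c)$ with its first two derivatives. Hence its maximum is $2\Xi(r)$, attained only at $c=1$ and at one nondegenerate point $q_*>0$, whose value of $t$ tends to $t_*$.

For even $p$, negative overlaps give the same contribution. For odd $p$ they have $D_+=1-a_-$ and $v_+<0$. The coefficient of $r^2$ in (\ref{Sc}) is then replaced by the strictly smaller number
\[
(1-a_-)\Big[1+\frac{p(1-a_-)}{pa_--1}\Big].
\]

Put $\Xi^+=\Xi$ for $r\le C_0p^{-1/4}$ and $\Xi^+=\Phi-\frac12$ otherwise. We have shown that
\begin{equation}
\int_{q^2>1-\delta}\bar K\,dx\lesssim\log\frac e{1-c}\;e^{2N\Xi^+}\qquad(0\le c<1).
\label{pairs}
\end{equation}

On $[0,C_0p^{-1/4}]$ we have $e^{2\Xi}\sim F_*\sqrt p$, and $\Xi$ has Lipschitz constant $O(p^{-1/4})$. On the other hand $\Phi(0)=0$ and $\Phi'>1$, and $e^{2\Phi}\sim e\,pr^2$ when $r$ is of order $p^{-1/4}$. So $\Phi-\Xi$ increases through zero exactly once on this interval. The crossing point $r_c$ has the asymptotics stated in Theorem 2.

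Finally take $c_0=1-e^{-N^2}$. By (\ref{chaos}), ${\cal C}(1)-{\cal C}(c_0)\le e^{O(N)-N^2}$. At correlation $c_0$,
\[
{\cal C}(c_0)-(\E\rho)^2=\int[K-(\E\rho)^2]\,dx,\qquad {\cal C}'(c_0)=s^2\int q^pK\,dx .
\]
On $q^2\le1-\delta$ we use (\ref{decouple}) and (\ref{angles}). On the complement, whose measure is exponentially small, we use (\ref{pairs}). This gives
\begin{equation}
\Var\rho+{\cal C}'(c_0)\lesssim N^{-p/2}e^{2N\Phi}+e^{2N\Xi^+}.
\label{upper}
\end{equation}
For $r_c<r\le1$ we have $\Xi^+<\Phi$. The hidden powers of $N$ in (\ref{mean}) and (\ref{upper}) do not depend on $p$, so part (a) of Theorem 2 follows for large $p$.

\subsection{The size of the fluctuations}

Let $0<r\le r_c$. We prove that
\begin{equation}
e^{2N\Xi}\lesssim\Var\rho .
\label{lower}
\end{equation}
The exponent of $K$ alone does not imply this, because the prefactor of a saddle point that breaks the supersymmetry can vanish \cite{kurchan,pr}. At $r=0$, for instance, $\rho$ is a constant.

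Take $c=1-1/N$ and set
\[
m_j=\int q^jK\,dx=\E|P_{\sqrt c}\,Y_j|^2 .
\]
Since $Y_{j-2}$ is a partial trace of $Y_j$, we have $0\le m_{j-2}\le Nm_j$. By (\ref{chaos}) and $jc^{j-1}\le N$, also $s^2m_p\le N\Var\rho$. It is therefore enough to show that
\[
e^{2N\Xi}\lesssim|I_0|+|I_2|,\qquad I_i=\int q^{p-4}(q^2-q_*^2)^iK\,dx .
\]
The region $q^2\le1-\delta$ contributes $\lesssim N^{-p/2}e^{2N\Xi}$. By (\ref{pairint}), the rest is exponentially smaller than $e^{2N\Xi}$, except for a neighbourhood of $q_*$. For even $p$ there is an identical contribution from $-q_*$.

Near $q_*$ the singularity of ${\cal GP}$ closest to the origin is the branch point $z_0=-1/v_-$. The others, $1/v_+$ and $1/\kappa$, are strictly farther. Write the exponential factor of ${\cal G}$ as $e^{N\phi(z)}$. Then $\lambda_0=1-z_0\phi'(z_0)=1-O(r^2)$ is positive.

Deform the Cauchy contour into a circle of radius slightly larger than $z_0$, joined to a loop around the cut. The circle is exponentially negligible, because $\phi$ has positive coefficients and $\phi-\log z$ is decreasing at $z_0$. On the loop the singular factors are $(1-z/z_0)^{-1/2}$ and $(1-z/z_0)^{-3/2}$. Watson's lemma gives a uniform expansion in powers of $1/N$:
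\[
[z^d]\,{\cal GP}=
\frac{z_0^{-d}e^{N\phi(z_0)}\sqrt{N/(\pi\lambda_0)}}{(1-v_+z_0)^{1/2}(1-\kappa z_0)^2}
\Big[r^2g(z_0)^2+\lambda_0z_0(\gamma_--\sigma)^2+O(1/N)\Big].
\]
All coefficients are smooth in $(q,c)$. Setting $c=1-1/N$, we find that the overlap marginal of $K\,dx$ near $q_*$ is
\[
n_N\,e^{NS_1(q)}\big[g_0(q)+g_1(q)/N+O(N^{-2})\big]\,dq .
\]
Here $1\lesssim n_N\lesssim1$, and $g_0,g_1$ are smooth. Moreover $g_0$ is at least a positive constant times $(\gamma_--\sigma)^2$, evaluated at $c=1$.

If $g_0(q_*)>0$, Laplace's method gives the required bound for $I_0$. Suppose instead that $g_0(q_*)=0$. From (\ref{gamma}), as $p\to\infty$,
\[
\frac{\gamma_--\sigma}p\longrightarrow
e^{-t}\Big[2t-1+\frac{2t(2t-3)}{e^t+1-2t}+\frac t{\sinh t}\Big]
=-2te^{-t}\,\frac{F'(t)}{F(t)},
\]
together with the first derivative in $t$. Since $F''(t_*)<0$, the zero of $\gamma_--\sigma$ at $q_*$ is simple. Hence $g_0'(q_*)=0$ and $g_0''(q_*)>0$.

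Put $b=g_0''(q_*)/(2|S_1''(q_*)|)>0$. Up to positive constants and the factor $n_Ne^{2N\Xi}$, Laplace's method gives
\[
I_0\propto N^{-3/2}\,[\,b+g_1(q_*)+o(1)],\qquad
I_2\propto N^{-5/2}\,[\,3b+g_1(q_*)+o(1)] .
\]
The two leading coefficients cannot both vanish. This proves (\ref{lower}). Together with (\ref{upper}) it gives the variance asserted in part (b).

\subsection{The law of the fluctuations}

We keep $0<r\le r_c$ and use the following form of Stein's method \cite{chatterjee,np}. For nonconstant $X\in W^{1,2}$, put
\[
{\cal T}=\int_0^1\langle\nabla X,P_\xi\nabla X\rangle\,d\xi .
\]
Then the Wasserstein distance from $(X-\E X)/\sqrt{\Var X}$ to a standard Gaussian is at most $\sqrt{\Var{\cal T}}/\Var X$.

We apply this to $X=P_\tau\rho$, with $\tau=1-N^{-C_1}$. Splitting the Hermite series at $j=e^{N^2/2}$ gives
\[
\E(\rho-X)^2=\sum_j(1-\tau^j)^2\nu_j\le2N^{-C_1}{\cal C}'(c_0)+e^{-N^2/2}{\cal C}'(1).
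\]
By (\ref{upper}) and (\ref{lower}), this is $o(\Var\rho)$ for a sufficiently large absolute constant $C_1$. It thus suffices to treat $X$.

By (\ref{ward}),
\[
{\cal T}=\tau^2s^2\int_0^1X_\xi\,d\xi,\qquad X_\xi=\langle P_\tau Y_p,P_{\tau\xi}Y_p\rangle .
\]
Take four replicas with $c_{ab}=\tau_a\tau_b$ for $a\ne b$, where $(\tau_a)=(\tau,\tau\xi,\tau,\tau\xi)$. Then
\begin{equation}
\Var X_\xi=\int q_{12}^p\,q_{34}^p\,\big(K-K_{\{1,2\}}K_{\{3,4\}}\big)\,dx .
\label{four}
\end{equation}
The subtracted term is itself a four-replica density, for the matrix in which the correlations between $\{1,2\}$ and $\{3,4\}$ are set to zero. Both matrices are at least $(1-\tau^2){\rm I}$, so the bounds of Section III D apply to both.

We split the integral according to the partition into clusters. A singleton has $\bar K=e^{N\Phi}\le e^{N\Xi}$. By (\ref{pairs}), a pair has integral $\lesssim e^{2N\Xi}$. By (\ref{big}) and $\Xi=\frac14\log p+O(1)$, a larger cluster $B$ has an integral exponentially smaller than $e^{N|B|\Xi}$. There are three cases.

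(i) Some cluster has three or four points. By (\ref{Kbar}), (\ref{decouple}) and (\ref{angles}), both terms in (\ref{four}) are exponentially smaller than $e^{4N\Xi}$.

(ii) The clusters are $\{1,2\}$ and $\{3,4\}$. The second bound in (\ref{decouple}) supplies a factor $\theta^{p-4}$.

(iii) In every other partition, one of the pairs $\{1,2\}$ and $\{3,4\}$ is split between two clusters. Then $|q_{12}^pq_{34}^p|\le\theta^p$, and we apply the first bound in (\ref{decouple}) to each term.

In the last two cases (\ref{angles}) gives a factor $N^{-(p-4)/2}$. Hence, uniformly in $\xi$,
\[
\Var X_\xi\lesssim N^{-p/2}e^{4N\Xi}.
\]
With (\ref{lower}) this yields $\Var{\cal T}/(\Var X)^2\lesssim N^{-p/2}$, which tends to zero for large $p$. This proves the Gaussian limit.

For $r<r_c$ the mean is exponentially smaller than the standard deviation, so both signs have limiting probability $1/2$. For all $r\le r_c$, continuity of the limit law gives $|\rho|\ge\sqrt{\Var\rho}/N$ with probability tending to one. Chebyshev's inequality gives the matching upper bound on the exponential scale. Thus $N^{-1}\log|\rho|\to\Xi(r)$, and Theorem 2 is proved.

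\section{Conclusions}

Dropping the modulus raises two separate issues: whether the signed sum counts states, and whether the static formula computes the signed sum. In the pure spherical model the first property is lost at $\rth$. The second survives beyond $\rth$ for every $p\ge3$, and for large $p$ it survives down to $r_c$. In that range the unphysical branch of the 1RSB solution is the value of a definite observable in a typical sample.

Below $r_c$, for large $p$, the signed sum is negative in about half of the samples, so it has no real logarithm to average. Its fluctuations come from pairs of distinct stationary points with $1-q^2\approx2t_*/p$. This is why they exceed the estimate based on independent signs.

We have not estimated $p_0$. For small $p$ our result is limited to a neighbourhood of the threshold. The rest of that phase diagram remains open, as does the case of mixed models.

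\end{document}
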